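# Toss the Coins First: A Short Proof of the Detectability of Selection in Agent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can disclose a private bit by choosing among its own honest responses. Pandey, Duttagupta, Zou and Bhati proved that, in a balanced case, selection among $k$ responses moves the message law by exactly $1-2^{-k}$ times the dependence of honest messages on the bit. They also determined, up to a constant, how many messages expose the change. We give a shorter, self-contained proof of the whole theorem, with the same constants. It reveals first which candidates match the bit, and only then what they say. Selection becomes the biasing of one fair coin, and the sender's kernel is never computed. A similar change in the order of sampling proves their coupling theorem and their sharp leakage intervals.

## 1. Introduction

An agent that never edits a response can still leak a secret by deciding which response to send. Take an assistant that drafts several replies to an outside service and forwards one whose hash has the same parity as a confidential bit. Each draft is honest, yet the service can read the bit. This is a keyless form of the rejection-sampling encoder of steganography [2].

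Pandey et al. [1] determine what a passive monitor can learn about such a sender. Their main quantitative result [1, Theorem 5.1] relates two quantities in a balanced case. One is the distance between the selected and honest message laws. The other is the distance of the honest bit–message law from independence. The two are proportional, both in total variation and in $\chi^2$ divergence.

The proof in [1], the only earlier one we know of, derives the sender's kernel, averages it against a posterior, and evaluates four divergences. *Can the proportionality be seen without evaluating either side?*

It can. Give a message the sign $+1$ if it decodes to the private bit and $-1$ otherwise. An honest message has a fair sign, and given that sign its law has the form $\beta(1\pm f)$. Selection keeps these two conditional laws and raises the mean of the sign from $0$ to $1-2^{-k}$. Hence one function $f$ measures both the honest dependence and the visible change.

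**Contributions.**

- **Limits of passive auditing (Sect. 3).** We obtain the coupling theorem and leakage intervals of [1, Theorem 4.2, Corollary 4.3] by sampling the private state last.
- **Detectability of selection (Sect. 4).** Our main contribution is a proof of every assertion of [1, Theorem 5.1] from one conditioning step, one pointwise equality and one explicit test. It applies equally to any rule that chooses by the signs alone.

The two parts are independent of each other. Appendix A gives the complete arguments, which assume no result from the cited papers.

## 2. Model

We keep the notation of [1]. All alphabets are finite, and states and routes of probability zero are discarded.

### 2.1. Senders and Private State

The private state $S=(R,N)$ has law $\mu$. Its task-relevant part $R$, called the route, has law $\pi$. A private attribute is a function $B=g(S)$. Given $R=r$, the laws of $N$ and $B$ are $\alpha_r$ and $p_r$.

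A sender is a stochastic kernel $Q(z\mid s)$ that produces a message $Z$. Its message law in route $r$ is $P_Q^{Z\mid r}$. One sender $P_0$ is designated honest, and the subscript $0$ refers to it. We put $\beta_r:=P_0^{Z\mid r}$ and call

$$\mathcal F_R:=\{Q: P_Q^{Z\mid r}=\beta_r\text{ for all }r\}$$

the *task-preserving class*.

### 2.2. Leakage and Detection

Let $\Gamma(p,q)$ be the set of couplings of two laws $p$ and $q$. Let $G(p,q)$ be the maximum of mutual information over this compact set. If $p$ vanishes wherever $q$ does, then

$$\operatorname{TV}(p,q)=\tfrac12\,\mathbb E_q\Bigl|\frac pq-1\Bigr|,\qquad \chi^2(p\,\|\,q)=\mathbb E_q\Bigl|\frac pq-1\Bigr|^2. \tag{1}$$

A *test* $\varphi$ assigns to each sequence of $T$ messages an alarm probability in $[0,1]$. Its *advantage* $\mathrm{TPR}-\mathrm{FPR}$ is the mean of $\varphi$ under the deployed sender minus its mean under the honest one.

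## 3. Leakage Under Task Preservation

We begin with senders that no single-round test of $(R,Z)$ can separate from the honest one.

**Theorem 3.1** (Realisable couplings [1, Theorem 4.2]). *A family $(\eta_r)_r$ is the family of laws of $(B,Z)$ given $R=r$ under some $Q\in\mathcal F_R$ if and only if $\eta_r\in\Gamma(p_r,\beta_r)$ for every $r$.*

The idea is to draw the route, attribute and message with the desired law, and to fill in the private state afterwards. The sender is then read off as a conditional law (Appendix A.1). For the consequences for leakage, put

$$I_R:=I_0(R;Z),\qquad C_R:=\sum_r\pi(r)G(\alpha_r,\beta_r),\qquad C_B:=\sum_r\pi(r)G(p_r,\beta_r).$$

**Corollary 3.2** (Leakage intervals [1, Corollary 4.3]). *As $Q$ ranges over $\mathcal F_R$, the range of $I_Q(B;Z\mid R)$ is $[0,C_B]$ and the range of $I_Q(S;Z)$ is $[I_R,I_R+C_R]$. The first interval is a single point exactly when, in each route, $p_r$ or $\beta_r$ is a point mass. The same holds for the second with $\alpha_r$ in place of $p_r$.*

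## 4. Selection Channels

We now turn to a specific sender, which in general leaves $\mathcal F_R$, and ask how visibly it does so.

### 4.1. Selection as a Biased Coin

Let $B$ be binary, and let $d$ be a public decoder from messages to $\{0,1\}$. In state $s$, the sender $Q_k$ takes $k$ candidates and one fallback, all drawn independently from $P_0(\cdot\mid s)$. It sends the earliest candidate that decodes to $g(s)$, or the fallback if there is none.

The setting is *balanced* if $B$ is fair in every route and

$$\Pr\nolimits_0[d(Z)=B\mid S=s]=\tfrac12\qquad\text{for every }s. \tag{2}$$

The signs of the $k+1$ draws are then independent fair coins, whatever the state. The emitted sign is their maximum, whose mean is

$$\delta_k:=1-2^{-k}.$$

### 4.2. Detectability

Let $D_r$ be the honest law of $(B,Z)$ in route $r$, and let $\Pi_r:=p_r\otimes\beta_r$. On the support of $\beta_r$, define $m_r(z):=\Pr_0[B=d(z)\mid Z=z,R=r]$.

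**Theorem 4.1** (Detectability of selection [1, Theorem 5.1]). *In the balanced setting, the following hold in every route $r$.*

*(a) The likelihood ratio of $P_{Q_k}^{Z\mid r}$ to $\beta_r$ is*

$$\ell_{k,r}(z)=1+2\delta_k\bigl(m_r(z)-\tfrac12\bigr).$$

*(b) The change in the message law satisfies*

$$\operatorname{TV}(P_{Q_k}^{Z\mid r},\beta_r)=\delta_k\operatorname{TV}(D_r,\Pi_r),\qquad c_r:=\chi^2(P_{Q_k}^{Z\mid r}\,\|\,\beta_r)=\delta_k^2\,\chi^2(D_r\,\|\,\Pi_r).$$

*(c) On $T$ independent rounds in route $r$, no test has advantage above $\frac12(e^{Tc_r}-1)^{1/2}$, and some test has advantage at least $1-e^{-Tc_r/12}$.*

*(d) The decoder returns $B$ with probability $1-2^{-(k+1)}$. If honest messages are independent of $B$ given $R$, then $Q_k\in\mathcal F_R$.*

With $f=2m_r-1$, a draw of sign $\sigma$ has law $\beta_r(1+\sigma f)$. This expression is linear in $\sigma$, so replacing $\sigma$ by its mean $\delta_k$ gives (a). The ratio $D_r/\Pi_r$ equals $1\pm f$, which gives (b). Appendix A.2 supplies the details and the test for (c).

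**Other selection rules.** The proof uses only that the emitted index is a function of the signs. For any such rule, let $(1+\delta)/2$ be its recovery probability. Then (a) holds with $\delta$ in place of $\delta_k$, (b) holds with $|\delta|$, and (c) is unchanged. Two such rules that recover the bit equally often therefore have the same message law.

## 5. Related Work

**The original proofs.** The three numbered results are due to Pandey et al. [1], whose proofs are already elementary. Table 1 shows what our proof of Theorem 4.1 removes. Their kernel formula also covers unbalanced senders, which lie outside the theorem and which we do not treat. In Theorem 3.1 we arrive at the same sender as they do, and the saving is that its normalisation and marginals need no calculation.

*Table 1. The two proofs of Theorem 4.1.*

| Part | Proof in [1] | This paper |
|---|---|---|
| (a) | Kernel as a geometric sum, posterior mean of its multiplier, specialisation to the balanced case | Mean of the emitted sign |
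| (b) | Four divergences evaluated through two posteriors | One pointwise equality |
| (c) | Reduction to total variation, its comparison with $\chi^2$ and with the Bhattacharyya coefficient, a Hellinger–$\chi^2$ estimate | Cauchy–Schwarz, one explicit test, a quadratic bound on $\sqrt{1+x}$ |

**Rejection sampling and best-of-$n$.** The encoder goes back to Hopper, Langford and von Ahn [2]. Han and Hashimoto [3] write a rejection sampler with a finite budget as a mixture of the accepted and base laws. Beirami et al. [4] derive the best-of-$n$ law from a maximum of uniform variables. Conditioning on all scores before looking at the items is a standard device for concomitants of order statistics [5], [6]. We apply it to a score that depends on the hidden state, where Eq. (2) makes that state drop out.

**Binary channels and testing.** Polyanskiy and Wu [7, Appendix B] compute how the output of a binary-input channel moves in $\chi^2$ when the input bias changes. Once selection is recognised as such a change, the $\chi^2$ identity in (b) is an instance of their formula. Our test in (c) is the soft log-likelihood test of Canonne et al. [8, Sect. 2.1], who relate its advantage to Hellinger distance. Like [1], we rely there on the moments of order $2$ and $1/2$ of the likelihood ratio, a classical method [9, Sect. 2.4]. We claim only a more direct derivation for that part.

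**Couplings.** Schroeder de Witt et al. [10] identify perfectly secure steganography with coupling. Appendix A.1 uses the finite forms of two textbook constructions, gluing and the quantile coupling [11, Ch. 1].

## 6. Conclusion

Balanced selection changes the bias of one coin and leaves the channel from that coin to the message intact. The factor $1-2^{-k}$ is the new bias, and the honest dependence on the private bit measures how clearly the message shows the coin. A passive monitor sees their product.

## References

[1] D. Pandey, S. Duttagupta, X. Zou, and A. S. Bhati, "Don't judge an agent by its messages: Private-state leakage under passive monitoring of agent communication," arXiv:2610.25032, 2026.

[2] N. J. Hopper, J. Langford, and L. von Ahn, "Provably secure steganography," in *CRYPTO*, 2002.

[3] E. L. Han and T. Hashimoto, "Reconciling privacy with provenance for language model watermarks," arXiv:2611.06100, 2026.

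[4] A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, and A. T. Suresh, "Theoretical guarantees on the best-of-n alignment policy," arXiv:2401.01879, 2024.

[5] P. K. Bhattacharya, "Convergence of sample paths of normalized sums of induced order statistics," *Ann. Statist.*, vol. 2, 1974.

[6] S. S. Yang, "General distribution theory of the concomitants of order statistics," *Ann. Statist.*, vol. 5, no. 5, pp. 996–1002, 1977.

[7] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017, pp. 211–249. arXiv:1508.06025.

[8] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," in *STOC*, 2019. arXiv:1811.11148.

[9] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[10] C. Schroeder de Witt, S. Sokota, J. Z. Kolter, J. Foerster, and M. Strohmeier, "Perfectly secure steganography using minimum entropy coupling," in *ICLR*, 2023.

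[11] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

## Appendix A. Proofs

### A.1. Couplings and leakage intervals

*Proof of Theorem 3.1.* Under any $Q\in\mathcal F_R$, the laws of $B$ and $Z$ in route $r$ are $p_r$ and $\beta_r$, so the condition is necessary.

Conversely, draw $r\sim\pi$, then $(b,Z)\sim\eta_r$, and last $S\sim\mu(\cdot\mid R=r,B=b)$. The pair $(r,b)$ has the law of $(R,B)$ under $\mu$, so $S\sim\mu$. The conditional law of $Z$ given $S$ is therefore a sender that reproduces this experiment. It realises every $\eta_r$, and hence lies in $\mathcal F_R$. ∎

*Proof of Corollary 3.2.* The function $I_Q(B;Z\mid R)=\sum_r\pi(r)I_{\eta_r}(B;Z)$ is continuous on the convex set $\mathcal F_R$, so its range is an interval. By Theorem 3.1 the couplings $\eta_r$ can be chosen separately. The minimum is thus $0$, at the product couplings, and the maximum is $C_B$. The claims about total leakage are the case $B=N$, because $I_Q(S;Z)=I_R+I_Q(N;Z\mid R)$.

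It remains to see that $G(p,q)=0$ exactly when $p$ or $q$ is a point mass. If one of them is, the product is the only coupling. Otherwise choose $x,z$ with $0<p(x),q(z)<1$. Generate both variables from one uniform point of $[0,1]$, using for each a partition into intervals, with those of $x$ and $z$ placed first. Then $(x,z)$ has probability $\min\{p(x),q(z)\}>p(x)q(z)$. The variables are dependent, so $G(p,q)>0$. ∎

### A.2. Detectability of selection

*Proof of Theorem 4.1.* Condition on $R=r$ and drop the subscript $r$. Discard the messages with $\beta(z)=0$, which neither sender emits, and put $f:=2m-1\in[-1,1]$.

Let $Z_1,\dots,Z_{k+1}$ be the candidates followed by the fallback. Set $\sigma_i=+1$ if $d(Z_i)=B$ and $\sigma_i=-1$ otherwise. Each draw is honest, so the definition of $m$ reads

$$\Pr[\sigma_i=\pm1,\ Z_i=z]=\tfrac12\beta(z)\bigl(1\pm f(z)\bigr). \tag{3}$$

**(a) Likelihood ratio.** By Eq. (2), each sign is fair, and given $(S,Z_i)$ the other $k$ signs are independent and fair. They are therefore independent of $(\sigma_i,Z_i)$, and Eq. (3) gives

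$$\Pr[Z_i=z\mid\sigma_1,\dots,\sigma_{k+1}]=\Pr[Z_i=z\mid\sigma_i]=\beta(z)\bigl(1+\sigma_i f(z)\bigr).$$

The emitted index $\tau$ is a function of the signs, so given the signs, $Z_\tau$ has law $\beta(1+\sigma_\tau f)$. Now $\sigma_\tau=-1$ exactly when all $k+1$ signs are $-1$, which has probability $2^{-(k+1)}$. Thus $\mathbb E\sigma_\tau=\delta_k$, and averaging gives $\ell_k=1+\delta_kf$.

**(b) Both identities.** The two values in Eq. (3) are $D(0,z)$ and $D(1,z)$ in some order. Since $B$ is fair, $\Pi(b,z)=\frac12\beta(z)$. Hence, for all $b$ and $z$,

$$|\ell_k(z)-1|=\delta_k|f(z)|=\delta_k\Bigl|\frac{D(b,z)}{\Pi(b,z)}-1\Bigr|.$$

Average this equality and its square under $\Pi$, whose message marginal is $\beta$. By Eq. (1), the results are the two identities.

**(c) Many rounds.** Let $X_1,\dots,X_T$ be the values of $\ell_k-1$ at $T$ independent honest messages. They lie in $[-1,1]$, with mean $0$ and variance $c$. The likelihood ratio of the sequence is $L=\prod_t(1+X_t)$, so $\mathbb EL=1$ and $\mathbb EL^2=(1+c)^T$. By Cauchy–Schwarz, any test $\varphi$ has advantage

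$$\mathbb E[\varphi\,(L-1)]=\mathbb E\bigl[(\varphi-\tfrac12)(L-1)\bigr]\le\tfrac12\sqrt{(1+c)^T-1}\le\tfrac12\sqrt{e^{Tc}-1}.$$

The test $\varphi=\sqrt L/(1+\sqrt L)$ has advantage

$$\mathbb E\bigl[L-\sqrt L\bigr]=1-\bigl(\mathbb E\sqrt{1+X_1}\bigr)^T\ge1-(1-c/12)^T\ge1-e^{-Tc/12}.$$

Here we used $\sqrt{1+x}\le1+\frac x2-\frac{x^2}{12}$ on $[-1,1]$. This holds because the right side is positive and its square is $1+x+\frac{x^2(1-x)}{12}+\frac{x^4}{144}$.

**(d) Recovery and independence.** The decoder is correct exactly when $\sigma_\tau=+1$, which has probability $1-2^{-(k+1)}$. If $D=\Pi$ in every route, then (b) gives $Q_k\in\mathcal F_R$. ∎
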